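# Perfect Sampling of Dirichlet Contingency Tables of Any Size in Time Quasi-Polynomial in the Total

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a Las Vegas algorithm that samples exactly from the discretized Dirichlet distribution with a common parameter $u$, conditioned on the row and column sums of an $m\times n$ table. The dimensions and the margins are arbitrary. For each fixed rational $0\le u<1$, where the weights are not log-concave, the expected running time is quasi-polynomial in the total $N$ of the table. The normalizing constant can be approximated deterministically in comparable time.

Two hypotheses are shown to be necessary. Approximation is NP-hard for every $u<0$, and it is NP-hard for every $u<1$ if structural zeros are allowed. Both hardness results hold with the margins written in unary.

## 1 Introduction

We propose a perfect sampler for contingency tables whose cells carry Dirichlet weights. Let $\Xi(r,c)$ be the set of $m\times n$ nonnegative integer matrices with row sums $r$ and column sums $c$, and let $N$ be their total. For a weight function $w$ with $w(0)=1$, put

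$$
w(X)=\prod_{i,j}w(X_{ij}),\qquad Z(r,c)=\sum_{X\in\Xi(r,c)}w(X),\qquad \pi(X)=\frac{w(X)}{Z(r,c)}.
$$

The discretized Dirichlet distribution gives an array $Y$ of positive integers a probability proportional to $\prod Y_{ij}^{u-1}$. Subtracting one from each cell leads to

$$
w(x)=(x+1)^{u-1}. \tag{1.1}
$$

A multinomial sample with a symmetric Dirichlet prior leads to the Dirichlet-multinomial weight

$$
w(x)=u(u+1)\cdots(u+x-1)/x!. \tag{1.2}
$$

With (1.2), the constant $Z$ enters Good's Bayesian test of independence [10]. At $u=1$ both weights give the uniform distribution.

Our starting point is a pair of samplers of Kijima and Matsui, built on monotone coupling from the past. One treats uniform tables with two rows [12]. The other treats a single discretized Dirichlet vector with any nonnegative parameters [13]. Small parameters are a main motivation for the second sampler, and general $m\times n$ tables are the problem left open by the first.

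**Table 1.1.** Related algorithms ($m^*$ denotes a constant).

| Authors | Shape and weights | Task | Time |
|---|---|---|---|
| Dyer and Greenhill [8] | $2\times n$, uniform | approximate sampling | $\mathrm{poly}(n,\log N)$ |
| Kijima and Matsui [12] | $2\times n$, uniform | perfect sampling | $\mathrm{poly}(n,\log N)$ |
| Matsui and Kijima [13] | one vector, $u\ge0$ | perfect sampling | $\mathrm{poly}(n,\log N)$ transitions |
| Cryan et al. [5], Dyer [7] | $m^*\times n$, uniform | sampling | $\mathrm{poly}(n,\log N)$ |
| Barvinok et al. [2] | smooth margins, uniform | approximate counting | $N^{O(\log N)}$ |
| OpenAI [14, 15] | $m\times n$, uniform | perfect sampling, approximate counting | $\mathrm{poly}(m,n,\log N)$ |
| Chen and Liu [4] | $m\times n$, log-concave | approximate counting | $\mathrm{poly}(N)$ |
| This paper | $m\times n$, $0\le u<1$ | perfect sampling, approximate counting | $N^{\mathrm{polylog}N}$ |

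The uniform problem was solved in 2026 [14, 15]. Chen and Liu [4, Corollary C.21] treat log-concave cell weights, which covers $u\ge1$. For $u<1$ the weights are log-convex. This range includes Jeffreys' value $u=1/2$, and we know of no earlier quasi-polynomial algorithm for it when both dimensions grow and the margins are arbitrary. We prove the following.

**Theorem 1.1.** *Fix a rational $u$, and let $w$ be the weight (1.1).*

*(a) Let $0\le u<1$. For all $m,n$, all positive margins and $0<\varepsilon\le1$, one can compute $Z(r,c)$ within a factor $e^{\pm\varepsilon}$ in deterministic time $\exp O(\log^{14}(2N/\varepsilon))$. One can sample exactly from $\pi$ in expected time $\exp O(\log^{14}2N)$. The same holds for the weight (1.2) when $0<u<1$.*

*(b) Let $u<0$. Approximating $Z(r,c)$ within a factor $2$ is NP-hard, even for unary margins.*

*(c) Let $u<1$. If the input may also prescribe cells that must be zero, approximating $Z$ within a factor $2$ is NP-hard, even for unary margins.*

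*In (b) and (c), a sampler with total variation error at most $1/4$ and time quasi-polynomial in $N$ would give randomized quasi-polynomial algorithms for all of NP.*

Thus the condition $u\ge0$ in [13] marks the limit of quasi-polynomial tractability for complete tables, unless NP has such algorithms. With structural zeros the limit moves to $u=1$. The counting algorithms of [4, 15] allow structural zeros, so they cannot be extended below $u=1$ in that generality.

Our sampler uses no Markov chain. We break each entry into pieces. In a complete table, the pieces of one length can be paired between rows and columns by an explicit formula. The same decomposition underlies the Burnside process on tables [6]. If only polylogarithmically many lengths occurred, dynamic programming would compute $Z$ in quasi-polynomial time.

We therefore thin out the lengths, one binary digit at a time. This resembles the approximation of a kernel by a short exponential sum [3], and we bound the error by a replacement argument in the manner of Lindeberg. The difficulty is that thinning is accurate only between lines that hold many short pieces. We let the configuration itself select these lines. We then show that polylogarithmically many lines cover all the pieces that escape thinning.

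Section 2 recalls the known results that we use. Section 3 presents and analyzes the sampler for a general class of weights. Section 4 treats the Dirichlet weights and proves Theorem 1.1. Section 5 concludes.

## 2 Earlier results used in the proofs

### 2.1 Decomposition into pieces

Write

$$
\sum_{x\ge0}w(x)z^x=\exp\sum_{k\ge1}\nu(k)z^k,
$$

and suppose that $\nu\ge0$. A *line* is a row or a column. A *configuration* places $n_{ijk}\ge0$ *pieces* of length $k$ in the cell $(i,j)$, so that the total length in each line equals its margin. Its weight is $\prod\nu(k)^{n_{ijk}}/n_{ijk}!$. Expanding the exponential shows that the configurations with cell totals $X$ have total weight $w(X)$.

The following identity is the normalization of the Fisher–Yates distribution.

**Proposition 2.1.** *Consider the pieces of one length, each of weight $\omega$, in a complete rectangle of cells. Suppose that line $v$ is to hold $t_v$ of them, and that the row counts and the column counts both sum to $M$. Their placements have total weight*

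$$
\omega^M M!\Big/\prod_v t_v!.
$$

### 2.2 Mixtures of geometric weights

We use the exponential representation of Pick functions [1] in the following form.

**Theorem 2.2.** *Let $\rho$ be a probability measure on $[0,1]$, and let $W(z)=\int\rho(dx)/(1-xz)$. Then $\log W(z)=\sum_k\nu(k)z^k$ for $|z|<1$, where*

$$
\nu(k)=\int_0^1x^{k-1}\xi(x)\,dx,\qquad \xi(x)=\frac1\pi\arg W(1/x+i0)\in[0,1]\quad\text{a.e.}
$$

### 2.3 Three-dimensional matching

An instance consists of three disjoint sets of size $p$ and a family of triples, each containing one element of each set. A matching is a family of disjoint triples.

**Theorem 2.3** (Petrank [16]). *There are constants $B_0$ and $\gamma>0$ with the following property. Among instances in which every element lies in at most $B_0$ triples, it is NP-hard to distinguish those with a matching of size $p$ from those in which every matching has size at most $(1-\gamma)p$.*

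## 3 A perfect sampler for weighted contingency tables

### 3.1 The sampling algorithm

We delete the zero lines of the input, so that $m,n\le N$. Throughout this section we assume the following.

**Condition 3.1.** We have $\nu(k)=\int_0^1x^{k-1}\xi(x)\,dx$ with $0\le\xi\le1$. A number $0<\theta\le1$ is given with $k\nu(k)\ge\theta$ for $1\le k\le N$. The values $w(k)$ and $\nu(k)$ can be computed to $p$ bits in time polynomial in $k$ and $p$.

Fix $0<\varepsilon\le1$. Let $C_0$ be a sufficiently large absolute constant, and put

$$
d=\Big\lceil C_0\log_2\frac{2N}{\varepsilon\theta}\Big\rceil,\qquad S=\lfloor\log_2N\rfloor+1,\qquad \delta=2^{-d/2},\qquad \eta=\frac{\theta}{6d},
$$

$$
A=3d,\qquad B=4d^3,\qquad D=16d^4,\qquad K=16d^5,\qquad h=\lceil64Kd/\eta^3\rceil .
$$

The constant $C_0$ is chosen so that $3S\delta\le\varepsilon/2$, and so that each of the finitely many bounds of the form $2^{-d}\,\mathrm{poly}(N,d,1/\theta)$ below is at most $\delta$.

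We use two cutoff functions. Let $U_1,\dots,U_d$ be independent and uniform on $\{0,1,2,3\}$, and define

$$
\chi(k)=\Pr[A+U_1+\dots+U_d<k],\qquad \kappa(t)=\big(1-(1-1/D)^t\big)^D .
$$

Thus $\chi(k)=0$ for $k\le A$, $\chi(k)=1$ for $k>2A$, and $\kappa(0)=0$.

Define thinned sequences by $\nu_0=\nu$ and

$$
\nu_{s+1}(2^sk)=\big(1+(-1)^k\chi(k)\big)\,\nu_s(2^sk),
$$

with $\nu_{s+1}=\nu_s$ on lengths not divisible by $2^s$. Round $s$ removes the large odd multiples of $2^s$ and doubles the weight of the large even multiples. In particular,

$$
\nu_s(2^ak)=0\qquad\text{if } a<s,\ k\text{ is odd, and }k>2A. \tag{3.1}
$$

A *staged configuration* is a configuration together with a *stage* $\sigma_v\in\{0,\dots,S\}$ for each line $v$. The stage of a cell is the smaller of the stages of its two lines. Let $t_{v,s}$ be the number of pieces of length $2^s$ in those cells of $v$ whose stage is at least $s$. The weight of the staged configuration is

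$$
\prod_{i,j,k}\frac{\nu_{\min(\sigma_i,\sigma_j)}(k)^{n_{ijk}}}{n_{ijk}!}\ \prod_v\Big[\big(1-\kappa(t_{v,\sigma_v})\big)\prod_{s<\sigma_v}\kappa(t_{v,s})\Big]. \tag{3.2}
$$

A piece in a cell of stage $s$ is *long* if its length exceeds $A2^s$, and *short* otherwise. Of the two lines through a long piece, the one of smaller stage is its *sender*, with ties going to the row. The other line is its *receiver*.

Let $Z^*(r,c)$ be the total weight of the staged configurations that have at most $Sh$ receivers. We shall show that $Z^*$ approximates $Z$ and can be computed by dynamic programming.

Order the cells column by column. For an assignment $\alpha$ of values to an initial segment of the cells, let $Z(\alpha)$ be the weight of the tables extending $\alpha$. Then

$$
Z(\alpha)=w(\alpha)\sum_x w(x)\,Z(r'-x,c'). \tag{3.3}
$$

Here $x$ runs over the completions of the current column, $r'$ is the vector of residual row sums, and $c'$ lists the later column sums.

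Replace $Z$ by $Z^*$ on the right of (3.3), keeping the parameters of the original instance. Let $\widehat Z(\alpha)$ be a rational approximation to the result within a factor $e^{\pm\varepsilon/2}$. The sampler applies the rejection step of Jerrum, Valiant and Vazirani [11].

**Algorithm 1.**

*Step 1.* Set $\varepsilon=1/(mn)$ and compute $\widehat Z(\emptyset)$.

*Step 2.* Fill the cells in order. After the assignment $\alpha$, choose the next value $x$ with probability proportional to $\widehat Z(\alpha x)$. Let $X$ be the resulting table and $Q(X)$ the product of the probabilities used.

*Step 3.* With probability $w(X)/\big(21\,\widehat Z(\emptyset)\,Q(X)\big)$, output $X$. Otherwise return to Step 2.

**Theorem 3.2.** *Under Condition 3.1, Algorithm 1 stops with probability one, and its output has distribution exactly $\pi$. The expected number of executions of Step 2 is less than $58$.*

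### 3.2 Accuracy of the thinning

We first study one round. Fix $s<S$, and put $q=2^s$ and $\mu(k)=\nu_s(qk)$.

**Lemma 3.3.** *For $k>A$ we have $\mu(k)=q\nu(qk)$. For $1\le k\le N/q$ we have $\eta\le k\mu(k)\le1$.*

**Proof.** By definition,

$$
\mu(k)=\nu(qk)\prod_{a=1}^s\big(1+\chi(2^ak)\big).
$$

Each factor lies in $[1,2]$, and it equals $2$ when $2^ak>2A$. Hence the product lies between $q\min(1,k/2A)$ and $q$, and it equals $q$ for $k>A$. Now use $\theta\le qk\,\nu(qk)\le1$. □

A *reduced table* is a complete table with at most $N$ rows, at most $N$ columns and total at most $N/q$, whose pieces are weighted by $\mu$. Its pieces of length one are called *units*. Write $t_v$ for the number of units in line $v$, $M$ for their total number, and $\omega=\mu(1)\in[\eta,1]$.

Given a configuration of a reduced table, declare each line *poor* with probability $1-\kappa(t_v)$, independently. Let $R$ be the set of lines joined to a poor line by a piece of length greater than $A$.

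**Lemma 3.4.** *For any margins of a reduced table, and a configuration drawn in proportion to its weight, $\Pr[|R|>h]\le\delta$.*

**Proof.** We may assume that more than $h$ lines have positive margins. We exclude three events.

*(1) Some poor line has $t_v>K$.* For $t>K$ we have $1-\kappa(t)\le De^{-t/D}\le De^{-d}$. So this event has probability at most $2NDe^{-d}$.

*(2) Some cell $(i,j)$ contains a piece of length $k>A$, and $(t_i+d)(t_j+d)\le\eta M/2$.* Fix $i,j,k$, and sum over the placements of the units by Proposition 2.1. What remains is the collection of pieces of length at least two, which determines every $t_v$.

Shorten one piece of length $k$ in $(i,j)$ to length $k-d\ge2$. This map is injective, and it increases $t_i,t_j,M$ by $d$. The factorials of the piece counts cost a factor of at most $N$. So the weight is multiplied by at least

$$
\frac{\mu(k-d)}{N\mu(k)}\prod_{a=1}^d\frac{\omega(M+a)}{(t_i+a)(t_j+a)}\ \ge\ \frac{\eta\,2^d}{N}.
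$$

Summing over $i,j,k$ bounds the probability by $N^42^{-d}/\eta$.

*(3) $M<8Kd/\eta$.* Condition on the cell totals. The cells are then independent, and more than $h/2$ of them are nonempty.

Let $\tilde w(x)$ be the total weight of the ways to split $x$ into pieces. Remove the pieces of one cell in size-biased order. The remaining total is a Markov chain, which moves from $x$ to $x-k$ with probability $k\mu(k)\tilde w(x-k)/(x\tilde w(x))$. From any $x\ge2$,

$$
\frac{\Pr[x\to1]}{\Pr[x\to0]}=\frac{(x-1)\mu(x-1)\,\omega}{x\mu(x)}\ge\eta^2 .
$$

If the chain visits $1$, the cell contains a unit. Thus each nonempty cell contains a unit with probability at least $\eta^2/2$. Since $8Kd/\eta\le h\eta^2/8$, Chernoff's bound shows that (3) has probability at most $\exp(-h\eta^2/32)\le2^{-d}$.

The three probabilities sum to at most $\delta$. Suppose that none of the events occurs, and let $v\in R$. By (1) and (2), $2K(t_v+d)>\eta M/2$. By (3), it follows that $t_v>\eta M/(8K)$. Since $\sum_vt_v=2M$, we obtain $|R|\le16K/\eta\le h$. □

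Next fix a set $P$ of poor lines. Put $\kappa_v=1-\kappa$ for $v\in P$, and $\kappa_v=\kappa$ otherwise. Let $E$ be any condition on the pieces of length at least two that lie in lines of $P$.

For $0\le\tau\le1$, give the cells with both lines outside $P$ the sequence

$$
\mu_\tau(k)=\big(1+\tau(-1)^k\chi(k)\big)\mu(k),
$$

and keep $\mu$ in the other cells. Let $Y(\tau)$ be the sum, over configurations satisfying $E$, of the weight multiplied by $\prod_v\kappa_v(t_v)$.

**Lemma 3.5.** *For any margins, any $P$ and any such $E$,*

$$
e^{-\delta}Y(0)\le Y(1)\le e^{\delta}Y(0).
$$

**Proof.** It suffices to prove $|Y'(\tau)|\le\delta Y(\tau)$.

Let $C$ range over the collections of pieces of length at least two that satisfy $E$ and do not exceed the margins. Write $W_\tau(C)$ for the weight of $C$, and $t=t(C)$ for the residual margins, which must be filled by units. Proposition 2.1 gives

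$$
Y(\tau)=\sum_CW_\tau(C)\,\Pi(t),\qquad \Pi(t)=\omega^MM!\prod_v\frac{\kappa_v(t_v)}{t_v!}.
$$

Set $\Pi=0$ when some coordinate is negative. For a row $i\notin P$ and a column $j\notin P$, put $\Psi_{C,i,j}(k)=\Pi(t-ke_i-ke_j)$ for $k\ge0$. Differentiation removes one piece, so

$$
Y'(\tau)=\sum_{i,j\notin P}\sum_CW_\tau(C)\sum_{k>A}(-1)^k\chi(k)\mu(k)\,\Psi_{C,i,j}(k). \tag{3.4}
$$

Fix $C,i,j$ and drop the subscripts. Let $k^*=\min(t_i,t_j)$ and $\Psi_{\max}=\max_{k\ge0}\Psi(k)$. Note that $\Psi(k)=0$ for $k\ge k^*$.

*Two ratio bounds.* Put $\beta=1-1/D$. For an integer $1\le t<2B$ we have $\beta^t\ge1/2$ and $1-\beta^t\le t(1-\beta)$. Therefore

$$
\frac{\kappa(t+1)}{\kappa(t)}\ge\Big(1+\frac1{4B}\Big)^{D}\ge2^{D/4B}=2^d .
$$

Since $t_i,t_j\le M$ and $\kappa$ is increasing, for $0\le k<k^*$ we have

$$
\Psi(k+1)\le\frac{k^*-k}{\eta}\cdot\frac{\kappa(k^*-k-1)}{\kappa(k^*-k)}\,\Psi(k).
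$$

Consequently

$$
\Psi(k+1)\le\frac N\eta\Psi(k)\ \ \text{for all }k\ge0,\qquad \Psi(k+1)\le\tfrac12\Psi(k)\ \ \text{if }k^*-k\le2B. \tag{3.5}
$$

*The alternating sum.* Let $F=\chi\mu\Psi$, extended by zero to all $k\le A$, and let $\Delta$ be the forward difference. Summation by parts gives

$$
\sum_k(-1)^kF(k)=(-2)^{-d}\sum_k(-1)^k\Delta^dF(k). \tag{3.6}
$$

Only the indices $2d<k\le N$ contribute on the right. We claim that for each of them

$$
|\Delta^dF(k)|\le e^5N^2\eta^{-1}\Psi_{\max}. \tag{3.7}
$$

*Case 1: $k^*-k\le2B-d$.* By (3.5), each of $\Psi(k),\dots,\Psi(k+d)$ is at most $2^{-d}\Psi(k-d)$. Since $\chi\mu\le1$, we get $|\Delta^dF(k)|\le\Psi_{\max}$.

*Case 2: $k^*-k>2B-d$.* Consider the rectangle

$$
k-2d\le\operatorname{Re}z\le k+3d,\qquad |\operatorname{Im}z|\le2d .
$$

On it, $\operatorname{Re}z\ge1$ and $k^*-\operatorname{Re}z\ge B$. Extend $\Psi$ analytically by replacing factorials with Gamma functions, and extend $\nu$ by its integral. Put $g(z)=q\nu(qz)\Psi(z)$. By Lemma 3.3, $F=\chi g$ at $k,\dots,k+d$. Also $|q\nu(qz)|\le1/\operatorname{Re}z\le1$.

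For real $t>0$ and $y$, we have $|\Gamma(t+1+iy)|\le\Gamma(t+1)$ and

$$
\Big|\frac{\Gamma(t+1)}{\Gamma(t+1+iy)}\Big|^2=\prod_{a\ge1}\Big(1+\frac{y^2}{(t+a)^2}\Big)\le e^{y^2/t}.
$$

Moreover $(1-\beta^t)^2\ge\beta^t(t\ln\beta)^2$, which gives

$$
|1-\beta^{t+iy}|^2\le(1-\beta^t)^2+\beta^t(y\ln\beta)^2\le(1-\beta^t)^2(1+y^2/t^2).
$$

Apply these bounds to the lines $i$ and $j$. On the rectangle,

$$
|\Psi(x+iy)|\le\exp\big(y^2/B+Dy^2/B^2\big)\Psi(x)\le e^5\Psi(x).
$$

Since $\Gamma$ is increasing on $[2,\infty)$, $\kappa$ is increasing, and $\eta\le\omega\le1$, we also have $\Psi(x)\le N^2\eta^{-1}\Psi(\lfloor x\rfloor)$.

Thus $|g|\le G:=e^5N^2\eta^{-1}\Psi_{\max}$ on the rectangle. Cauchy's estimate gives, on $[k,k+d]$ and for $b\le d$,

$$
|g^{(b)}|\le b!\,(2d)^{-b}G\le2^{-b}G .
$$

The difference of the uniform distribution on four points has $\ell^1$ norm $1/2$, so $|\Delta^a\chi|\le2^{-a}$ for $a\le d$. Leibniz' rule now gives

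$$
|\Delta^dF(k)|\le\sum_{a=0}^d\binom da\,|\Delta^a\chi(k)|\,|\Delta^{d-a}g(k+a)|\le G .
$$

This proves (3.7).

*Summation.* By (3.5), $\Psi_{\max}\le(N/\eta)\sum_{k\text{ even}}\Psi(k)$. The term $k=0$, summed against $W_\tau(C)$, equals $Y(\tau)$. For even $2\le k\le N/q$ we have $\mu_\tau(k)\ge\eta/N$. Also

$$
\sum_CW_\tau(C)\sum_{k\ge2}\mu_\tau(k)\Psi(k)\le N\,Y(\tau),
$$

because the left side counts each configuration once for each piece of length at least two in $(i,j)$. Combining these bounds with (3.4), (3.6) and (3.7),

$$
|Y'(\tau)|\le N^2\cdot2^{-d}N\cdot\frac{e^5N^2}{\eta}\cdot\frac N\eta\Big(1+\frac{N^2}{\eta}\Big)Y(\tau)\le\delta\,Y(\tau).\qquad\square
$$

**Proposition 3.6.** *For all margins with at most $N$ rows, at most $N$ columns and total at most $N$,*

$$
e^{-\varepsilon/2}Z\le Z^*\le e^{\varepsilon/2}Z .
$$

**Proof.** For $0\le s\le S$, let $Z_s$ be the sum of (3.2) over staged configurations whose stages are at most $s$, with the factor $1-\kappa(t_{v,s})$ omitted for the lines of stage $s$. Let $Z_s^-$ be the same sum under the restriction that, for each $s'<s$, the long pieces in cells of stage $s'$ have at most $h$ receivers.

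Then $Z_0=Z_0^-=Z$. Since $2^S>N$, every $t_{v,S}$ is zero and cells of stage $S$ have no long pieces. Hence $Z_S^-\le Z^*\le Z_S$.

Fix $s<S$ and let $q=2^s$. In $Z_s$ or $Z_s^-$, fix all stages. Fix also all pieces except those that lie in cells of stage $s$ and have length divisible by $q$. The existing factors $\kappa$ and $1-\kappa$, and the existing restrictions, depend only on the fixed data. The cells of stage $s$ form a complete rectangle. After their free pieces are divided by $q$, they form a reduced table.

Insert the identity $1=\prod_v[(1-\kappa(t_v))+\kappa(t_v)]$ over the lines of this table, and expand it as a sum over the set $P$ of poor lines. Leave the poor lines at stage $s$, and raise the others to stage $s+1$. Passing from $\tau=0$ to $\tau=1$ produces exactly the weights in $Z_{s+1}$. Lemma 3.5 therefore gives $Z_{s+1}\le e^\delta Z_s$.

By (3.1), a long piece of positive weight in a cell that remains at stage $s$ has length divisible by $q$. Its sender is poor, so its receiver belongs to $R$. The new restriction in $Z_{s+1}^-$ is thus a condition $E$ of the kind allowed in Lemma 3.5. By Lemma 3.4, imposing it at $\tau=0$ removes at most a fraction $\delta$ of the sum over $P$. Hence

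$$
Z_{s+1}^-\ge e^{-\delta}(1-\delta)Z_s^-\ge e^{-3\delta}Z_s^- .
$$

Iterate both inequalities and use $3S\delta\le\varepsilon/2$. □

**Proof of Theorem 3.2.** By (3.3) and Proposition 3.6, each $\widehat Z(\alpha)$ is within $e^{\pm\varepsilon}$ of $Z(\alpha)$. Each of the $mn$ probabilities in Step 2 is therefore within $e^{\pm2\varepsilon}$ of the true conditional probability. It follows that $Q(X)\ge e^{-2}\pi(X)$.

The quantity in Step 3 is thus at most $e^3/21<1$. One execution outputs $X$ with probability $w(X)/(21\widehat Z(\emptyset))$. This is proportional to $\pi(X)$, and its sum over $X$ is at least $1/(21e)>1/58$. □

### 3.3 Running time

**Theorem 3.7.** *Under Condition 3.1, each $\widehat Z(\alpha)$ can be computed deterministically with*

$$
\exp O\Big(\theta^{-3}\log^{11}\frac{2N}{\varepsilon\theta}\Big)
$$

*bit operations. The expected running time of Algorithm 1 is $\exp O(\theta^{-3}\log^{11}(2N/\theta))$.*

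**Proof.** We first compute $Z^*$. Let $y_v$ be the total length of the long pieces received by $v$, and let $H$ be the support of $y$. The restriction in $Z^*$ says precisely that $|H|\le Sh$. Enumerate $y$ and the stages of the lines in $H$. There are $(2N)^{O(Sh)}$ choices.

The *type* of a short piece is the triple $a=(\sigma,\sigma',k)$ formed by its row stage, its column stage and its length. Its weight is $\omega_a=\nu_{\min(\sigma,\sigma')}(k)$. By (3.1), the odd part of the length of a short piece of positive weight is at most $2A$. So there are $O(AS^3)$ types.

Introduce variables $x_a$ for the rows, $x'_a$ for the columns, and $z_{v'}$ for $v'\in H$. For a row $v$, let $P_v$ be the sum of the following terms. Choose:

- its stage $\sigma$, which is already prescribed if $v\in H$;
- the number $t_a$ of its short pieces of each type with row stage $\sigma$;
- the total length $b_{v'}$ that it sends to each column $v'\in H$ with $\sigma_{v'}\ge\sigma$.

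Require these lengths to sum to $r_v-y_v$. The term is the product of the bracket in (3.2), which the $t_a$ determine, and

$$
\prod_a\frac{x_a^{t_a}}{t_a!}\ \prod_{v'}\Big(z_{v'}^{b_{v'}}\,[z^{b_{v'}}]\exp\sum_{k>A2^\sigma}\nu_\sigma(k)z^k\Big).
$$

Define $P_v$ for a column in the same way, using $x'_a$ and the rows $v'\in H$ with $\sigma_{v'}>\sigma$.

For fixed stages, the cells available to a type form a complete rectangle. By Proposition 2.1, the contribution of the enumerated choice to $Z^*$ is

$$
\sum_{(M_a)}\ \prod_a\omega_a^{M_a}M_a!\ \cdot\ \big[x^M(x')^Mz^y\big]\prod_vP_v .
$$

There are $O(AS^3+Sh)=O(d^{10}/\theta^3)$ variables, and only degrees up to $N$ are needed. The polynomials can therefore be formed and multiplied with $\exp O(d^{11}/\theta^3)$ arithmetic operations.

For (3.3), let each row that still has an open cell in the current column also place $x$ there, with the factor $w(x)z_0^x$. Then extract the coefficient of $z_0$ to the power of the residual column sum.

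All terms are nonnegative, and each contains at most $N$ factors $\nu(k)$ or $w(k)$ with $k\ge1$. It is therefore enough to replace these numbers by dyadic rationals within $e^{\pm\varepsilon/(2N)}$. This is possible in polynomial time because $w(k)\ge\nu(k)\ge\theta/N$. The arithmetic is then exact, on numbers of $\mathrm{poly}(N,d)$ bits.

In Step 3, compare a uniform random number with the acceptance probability, revealing more digits of both as needed. This takes expected polynomial time. Step 2 needs at most $mn(N+1)$ values of $\widehat Z$, so Theorem 3.2 completes the proof. □

## 4 Discretized Dirichlet weights

In this section $b=1-u>0$, so that (1.1) reads $w(x)=(x+1)^{-b}$.

### 4.1 Nonnegative parameters

**Lemma 4.1.** *For rational $0<u<1$, the weights (1.1) and (1.2) satisfy Condition 3.1 with $\theta=u$. For $u=0$, the weight (1.1) satisfies it with any $\theta\le1/(2\pi+2\ln2N)$.*

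**Proof.** The generating function of (1.2) is $(1-z)^{-u}$, so $\xi\equiv u$.

For (1.1), $w(k)$ is the $k$th moment of the probability measure $(-\ln x)^{b-1}dx/\Gamma(b)$ on $[0,1]$. Hence Theorem 2.2 applies. The recursion $kw(k)=\sum_{j\le k}j\nu(j)w(k-j)$ gives the required computability. It remains to bound $\xi$ from below.

Let $0<u<1$ and $z=e^v$. Then

$$
zW(z)=\frac1{\Gamma(b)}\int_0^\infty\frac{t^{b-1}\,dt}{e^{t-v}-1}=\Gamma(u)(-v)^{-u}+R(v),
$$

where

$$
R(v)=\frac1{\Gamma(b)}\int_0^\infty t^{b-1}\Big(\frac1{e^{t-v}-1}-\frac1{t-v}\Big)dt .
$$

The function $R$ is analytic for $|\operatorname{Im}v|<2\pi$. It is negative on the real axis, since $1/(e^y-1)<1/y$ for all real $y\ne0$.

As $v$ approaches the positive axis from above, the argument of $(-v)^{-u}$ tends to $\pi u$. Adding a negative real number can only increase this argument. Thus $\xi\ge u$, and $k\nu(k)\ge u$.

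For $u=0$ we have $zW(z)=-\log(1-z)$, and so

$$
\xi(x)=\frac1\pi\arg\Big(\ln\frac{x}{1-x}+i\pi\Big).
$$

For $x\le1-1/(2k)$, this is at least $\pi^{-1}\arctan(\pi/\ln2k)\ge1/(\pi+\ln2k)$. Since $(1-1/(2k))^k\ge1/2$, the bound on $k\nu(k)$ follows. □

**Proof of Theorem 1.1(a).** By Lemma 4.1 we may take $\theta^{-1}=O(\log2N)$. Apply Proposition 3.6 and Theorems 3.2 and 3.7. □

### 4.2 Negative parameters

For $u<0$ the weights are summable, and a table pays a polynomial price for each large entry. We use this to encode a packing problem. The encoding adapts Garey and Johnson's reduction to 4-Partition [9].

Take an instance of Theorem 2.3 with $m$ triples. We may assume that each element lies in a triple, so that $p\le m\le B_0p$, and that $m\ge2$. Number the elements $x=1,\dots,3p$, and put

$$
a_x=x+x^2L+x^3L^2,\qquad L=81p^2+1,\qquad G=100\max_xa_x .
$$

A sum $a_x+a_y+a_z$ determines the first three power sums of $x,y,z$. It therefore determines their multiset. Let $\iota_x$ be $1$, $1$ or $-2$ according as $x$ lies in the first, second or third set.

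- Each triple $\{x,y,z\}$ gives a row with sum $3G+10(a_x+a_y+a_z)$.
- An element $x$ lying in $e_x$ triples gives one *primary* column with sum $G+10a_x+\iota_x$, and $e_x-1$ *secondary* columns with sum $G+10a_x$.

There are $n=3m$ columns. The two totals agree, and all margins are polynomial in $m$. Call a nonempty set of lines *balanced* if its row sums and its column sums have the same total.

**Lemma 4.2.** *A perfect matching gives a partition of the lines into $m$ balanced sets, each with one row and three columns. A partition into $g$ balanced sets gives a matching of size at least $p-2(m-g)$.*

**Proof.** Given a perfect matching, assign to its triples their primary columns. Assign to the other triples secondary columns of their elements.

Conversely, consider a balanced set with one row. Row sums lie in $[3G,3.3G]$ and column sums in $[G,1.2G]$, so the set has three columns. Reduction modulo $10$ shows that their offsets $\iota$ sum to zero. The columns therefore belong to the three elements of the row's triple. They are then either all primary or all secondary.

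Every balanced set contains a row, so at least $2g-m$ of the $g$ sets have exactly one. The remaining sets contain at most $2(m-g)$ rows, and hence at most $6(m-g)$ columns. Thus at least $3p-6(m-g)$ primary columns lie in sets with one row. The corresponding triples are disjoint. □

**Proof of Theorem 1.1(b).** Here $b>1$, and $\zeta=\sum_xw(x)$ is finite. Multiply all margins by a large integer $\Lambda$. Below, $C$ denotes constants that depend only on $u$.

Call a cell *large* if its entry is at least $\Lambda/(mn)$. The large cells of a table form a graph on the lines. Let $g$ be its number of components. The imbalance of a component is a multiple of $\Lambda$ of absolute value less than $\Lambda$. So every component is balanced. Call the table *bad* if $m-g\ge\gamma p/2$.

*The weight of the bad tables.* A spanning forest of the large cells of a bad table has $m+n-g\ge n+\gamma p/2$ edges. The forest and the entries outside it determine the table. There are at most $(mn+1)^{m+n}$ forests. Hence, for $\Lambda\ge mn$, the bad tables have total weight at most

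$$
\zeta^{mn}\,\Lambda^{-bn-b\gamma p/2}\,m^{Cm}. \tag{4.1}
$$

*A lower bound when a perfect matching exists.* Take the partition of Lemma 4.2. Choose $T=m^{O(1)}$ with $\sum_{x>T}w(x)\le1/(2mn)$, and assume $\Lambda\ge mT$. Fill the cells that join different sets independently, with probabilities proportional to $w$ on $\{0,\dots,T\}$.

Let $f_{aa'}$ be the total placed in the row of set $a$ and the three columns of set $a'$. These variables are independent and identically distributed. The vector of net amounts leaving the sets is $V-V'$, where

$$
V=\sum_{a<a'}f_{aa'}(e_a-e_{a'}),\qquad V'=\sum_{a<a'}f_{a'a}(e_a-e_{a'}).
$$

The vectors $V$ and $V'$ are independent and identically distributed, and take at most $(6mT+1)^m$ values. By Cauchy–Schwarz, $\Pr[V=V']\ge(6mT+1)^{-m}$.

When $V=V'$, fill the remaining cell of each column so as to meet its column sum. This gives a valid table. Each of these $n$ cells has weight at least $(N+1)^{-b}$, and $N\le\Lambda m^{O(1)}$. Therefore

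$$
Z\ge\tfrac12\,\zeta^{mn-n}(6mT+1)^{-m}(N+1)^{-bn}\ge\zeta^{mn}\Lambda^{-bn}m^{-Cm}. \tag{4.2}
$$

Since $p\ge m/B_0$, some $\Lambda=m^{O(1)}$ makes (4.1) at most one fifth of the last bound in (4.2). The margins then have polynomial unary length.

If every matching has size at most $(1-\gamma)p$, Lemma 4.2 shows that every table is bad. A factor-$2$ approximation to $Z$ therefore distinguishes the two cases of Theorem 2.3.

A sampler with error $1/4$ also distinguishes them. When a perfect matching exists, it produces a table that is not bad with probability greater than $1/2$. In the other case no such table exists. □

### 4.3 Structural zeros

**Proof of Theorem 1.1(c).** Use the margins of Lemma 4.2 without scaling. Replace each cell $(i,j)$ by a path from row $i$ to column $j$ through $\ell$ new columns and $\ell$ new rows, each with sum $c_j$. Require all cells off these paths to be zero.

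The $2\ell+1$ entries along a path must be $x,\ c_j-x,\ x,\ \dots,\ x$. Thus the new tables correspond bijectively to the original tables $X$. Up to a known common factor, their weights are

$$
w(X)\prod_{i,j}\Big(\frac{w(X_{ij})\,w(c_j-X_{ij})}{w(c_j)}\Big)^{\ell}.
$$

For integers $0<x<c$ we have $(x+1)(c-x+1)\ge2c\ge\frac43(c+1)$. So the tables $X$ in which some column has two nonzero entries have total weight at most $(N+1)^{mn}(3/4)^{b\ell}$. Every other table has weight at least $(N+1)^{-bn}$. A polynomially large $\ell$ makes the first quantity at most one fifth of the second.

By Lemma 4.2, a table with one nonzero entry in each column exists exactly when a perfect matching exists. Approximate counting and approximate sampling therefore decide the matching problem, as in part (b). □

## 5 Conclusion

We have determined which common Dirichlet parameters allow sampling in time quasi-polynomial in $N$, assuming that NP has no randomized quasi-polynomial algorithms. Together with [4], Theorem 1.1 gives the range $u\ge0$ for complete tables and the range $u\ge1$ for tables with structural zeros. For complete tables with $0\le u<1$, the sample is exact and no assumption on the dimensions or the margins is needed.

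The algorithm is not polynomial, and its exponent is far too large for practical use. Unlike the samplers of Kijima and Matsui, its cost is measured in $N$ rather than $\log N$, and all cells share one parameter. Three questions remain open:

1. Is there a sampler with time polynomial in $m$, $n$ and $\log N$ for each fixed $u>0$?
2. Does a heat-bath chain on blocks of bounded size achieve this?
3. Can the cells carry arbitrary different parameters, bounded away from zero?
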